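# When Is BIC Locally DIC? Public Decisions on Finite Utility Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with independent types from a finite utility domain choose one public prize, with transfers. I ask when one neighborhood of the uniform lottery has the following property for all populations and full-support priors: every Bayesian incentive-compatible mechanism with values in it has a dominant-strategy counterpart with the same expected surplus and the same interim utility from every report. This happens exactly when no minimal affine dependence among the types has three or more types on one side. I list these domains, which occur in every incentive rank. On all other domains, the neighborhood available for $n$ agents shrinks like $1/n$ under the worst priors and like $1/\sqrt n$ under a fixed i.i.d. prior.

## 1. Introduction

Whitmeyer (2026) proves that Bayesian incentive compatibility (BIC) and dominant-strategy incentive compatibility (DIC) are equivalent in every environment built on a finite utility domain exactly when its *incentive rank* is at most one. His counterexample looks local, since its three alternatives are arbitrarily small perturbations of one lottery. But the dominant-strategy designer is also confined to those alternatives. I ask whether the obstruction survives when she has some room.

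I study the plainest environment attached to a domain: all agents consume the same prize, and every lottery is available. Dilute a BIC mechanism by running it with probability $\theta$ and otherwise drawing a prize uniformly. I look for a DIC mechanism that matches the diluted mechanism's expected surplus and every type's interim utility from every report. For a fixed population, a small enough $\theta$ always works. Let $\rho$ be the supremum of the $\theta$ that work for every BIC mechanism, every population and every independent full-support prior. The domain is *locally robustifiable* if $\rho>0$.

Rank does not decide this question. Regard types as points, and call the largest number of types on one side of a minimal affine dependence the *incentive width*. The main theorem sorts the finite domains into three classes.

| Domain | Share that can always be robustified |
|---|---|
| rank at most one | $\rho=1$ |
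| rank at least two, width at most two | $0<\rho<1$ |
| width at least three | $\rho=0$ |

In the last class, the share for $n$ agents has order $1/n$ under the worst priors and $1/\sqrt n$ under any fixed full-support i.i.d. prior. I also list all domains of width at most two. For instance, two additively valued public projects, each with two possible values, are locally robustifiable. Three such projects are not.

When the width is at most two, every truthful interim menu is a sum of yes-or-no choices. I put each choice to a weighted vote, with weights that give every agent exactly her original influence. When the width is at least three, some menu has so many indifferences that DIC forces the effects of different agents' reports to add up. A bounded set of lotteries cannot accommodate that sum.

Two further results follow. The first concerns Whitmeyer's weaker equivalence, which ignores the utility of misreports. I obtain a parallel dichotomy for it under a fixed i.i.d. prior, when the types are in general position and agree on the strict ranking of some two prizes. The second answers a question of Padrol (2013) about triangulations, for configurations of distinct points.

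## 2. Environment and local robustifiability

A utility domain consists of finite sets $T$ of types and $X$ of prizes, and a function $u\colon T\times X\to\mathbf R$, extended linearly to signed measures on $X$. Throughout, $|T|\ge2$ and no two types have utility functions that differ by a constant. I identify $t$ with $u(t,\cdot)$ modulo constants, so types are distinct points in a space of dimension $|X|-1$. The incentive rank $r$ is the dimension of their affine hull. Interiors of sets of types are taken in that hull.

There are $n$ agents with independent types and full-support priors $\pi=(\pi_i)$. A mechanism consists of $q\colon T^n\to\Delta(X)$ and payments $p_i\colon T^n\to\mathbf R$. Type $t$ of agent $i$ who reports $s$ has interim utility
$$U_i(t,s)=\mathbb E\big[u(t,q(s,\mathbf t_{-i}))-p_i(s,\mathbf t_{-i})\big].$$
The mechanism is BIC if $s=t$ always maximizes this expectation. It is DIC if $s=t$ always maximizes the integrand, for every $\mathbf t_{-i}$. Expected surplus is $\mathbb E\sum_iu(t_i,q(\mathbf t))$, which equals total expected utility plus total expected payments.

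Two mechanisms are *payoff-equivalent* if they have the same expected surplus and the same $U_i(t,t)$ for all $i,t$. They are *interim-equivalent* if they also have the same $U_i(t,s)$ for all $i,t,s$.

Let $\lambda^\circ$ be the uniform lottery. The *$\theta$-dilution* of $(q,p)$ is $(\theta q+(1-\theta)\lambda^\circ,\theta p)$. Let $\rho(\pi)$ be the supremum of the $\theta\in[0,1]$ for which the $\theta$-dilution of every BIC mechanism has an interim-equivalent DIC mechanism. Dilution preserves DIC and equivalence, so these $\theta$ form an interval containing zero. Let $\rho_n$ be the infimum of $\rho(\pi)$ over $n$-agent priors, and let $\rho=\inf_n\rho_n$.

**Definition 2.1.** The domain is *locally robustifiable* if $\rho>0$.

For $\theta>0$, the $\theta$-dilutions of BIC mechanisms are exactly the BIC mechanisms with values in $\theta\Delta(X)+(1-\theta)\lambda^\circ$. The definition therefore asks for one neighborhood of $\lambda^\circ$ that works for all $n$ and $\pi$.

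An *offer* is a function $h(t)=u(t,z)-\tau$, where $z$ is a signed measure of mass zero and $\tau\in\mathbf R$. The offers form the space $\mathcal L$ of affine functions on the affine hull of $T$, which has dimension $r+1$. Write $|h|=\max_T|h|$ and $h^+=\max\{h,0\}$.

A *menu* $\ell=(\ell_s)_{s\in T}$ assigns an offer to each report. It is *truthful* if $\ell_t(t)\ge\ell_s(t)$ for all $t,s$. The pair $(t,s)$ is a *tie* if $\ell_t(t)=\ell_s(t)$. The *diagonal* of $\ell$ is the function $t\mapsto\ell_t(t)$.

For $\emptyset\ne S\subsetneq T$ and $h\in\mathcal L$, let $\langle S,h\rangle$ be the menu $s\mapsto\mathbf 1_S(s)h$. It is a *ballot* if $h\ge0$ on $S$ and $h\le0$ off $S$. A ballot is a truthful yes-or-no choice about a single offer.

In a mechanism, agent $i$'s *ex post menu* at $\mathbf t_{-i}$ assigns to $s$ the offer $u(\cdot,q(s,\mathbf t_{-i})-\lambda^\circ)-p_i(s,\mathbf t_{-i})$. Her *interim menu* $\ell^i$ is the expectation of her ex post menus. BIC says that interim menus are truthful, and DIC says that ex post menus are truthful. Because priors have full support,
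$$\text{under DIC, every tie of }\ell^i\text{ is a tie of each ex post menu of agent }i.\tag{1}$$

Below, $\|\cdot\|$ is the Euclidean norm. The constant $C$ may change from line to line and, unless I say otherwise, depends only on the domain. Put $Q_i(s)=\mathbb E[q\mid t_i=s]$ and $\bar q=\mathbb Eq$. Every BIC mechanism satisfies
$$|\ell^i_s-\ell^i_t|\le C\|Q_i(s)-Q_i(t)\|\qquad\text{and}\qquad\sum_i\mathbb E\|Q_i(t_i)-\bar q\|^2\le1.\tag{2}$$
For the first inequality, $\ell^i_s-\ell^i_t$ is nonnegative at $s$ and nonpositive at $t$. Its norm is thus at most its maximum minus its minimum, in which payments cancel. For the second, the variables $Q_i(t_i)-\bar q$ are projections of $q$ onto mutually orthogonal subspaces of $L^2$, and $\|q\|\le1$.

## 3. Incentive width

A *circuit* is a minimal affinely dependent set $Z\subseteq T$. It carries a relation $\sum_{t\in Z}\alpha_tt=0$ with $\sum_{t\in Z}\alpha_t=0$ and all $\alpha_t\neq0$, unique up to scale. The signs divide $Z$ into two *sides*. These support two distributions of types with the same average preferences. The *incentive width* $w$ is the largest size of a side of a circuit, or zero if there is no circuit.

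Three families of sets will appear. A *polygon* is a two-dimensional set lying on the boundary of its convex hull. For the other two, take $k\ge1$ lines that span a $k$-dimensional affine space and are either all parallel or all pass through a point $o$. A finite set on these lines is

- a *pencil* if the lines are parallel, or if on each line the set lies weakly on one side of $o$;
- a *cross* if, apart from $o$ itself, it has exactly one point on each side of $o$ on each line.

In either case $o$ may or may not belong to the set. Finally, $T$ is the *join* of the blocks $T_1,\dots,T_J$ of a partition if $r+1=\sum_j(\dim T_j+1)$. One block is allowed.

**Lemma 3.1.** *$w\le2$ if and only if $T$ is a join of pencils, crosses and polygons.*

*Proof.* Replace each type $t$ by the vector $(1,t)$, so that affine dependence becomes linear dependence. A join is then a partition whose blocks have independent linear spans, and each circuit lies in one block. It suffices to show that the three families have width at most two, and that a set of width at most two which is not a nontrivial join belongs to one of them.

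*Step 1: sets on lines.* The lines above correspond to planes $\Pi_j=\operatorname{span}(o,e_j)$, where $o$ and the $e_j$ are linearly independent. In the parallel case, $o$ has first coordinate zero. Suppose $T$ lies on such planes.

In any dependence, the terms from $\Pi_j\setminus\mathbf Ro$ sum to a multiple of $o$. A circuit that meets $\Pi_j\setminus\mathbf Ro$ therefore contains two types $s,t$ from it. Any such pair satisfies $o=\alpha s+\beta t$ with $\alpha\beta\ne0$, and $\alpha\beta>0$ exactly when $o$ represents a point strictly between them.

Hence a circuit is either three collinear types or two such pairs from different planes, and any two such pairs form a circuit. Its sides have sizes two and two if the products $\alpha\beta$ have the same sign, and three and one otherwise. So pencils and crosses have width at most two.

Conversely, suppose that $w\le2$, that there are at least two planes, and that each contains such a pair. Then all the products have the same sign. If they are negative, $T$ is a pencil. If they are positive, it is a cross.

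*Step 2: $r\le2$.* A collinear set is a pencil. In the plane, $w\le2$ says that no type is interior to a triangle of types, which holds for polygons.

Suppose $r=2$, $w\le2$, and a type $o$ is interior to $\operatorname{conv}T$. The ray from any other type through $o$ must leave $\operatorname{conv}T$ at a vertex, since otherwise $o$ would be interior to a triangle of types. So every line through $o$ and another type has types on both sides of $o$. Given three such lines, one could choose a type on each so as to surround $o$. There are therefore exactly two, and Step 1 applies.

*Step 3: $r\ge3$.* Suppose $w\le2$ and $T$ is not a nontrivial join. Choose a basis $e_1,\dots,e_{r+1}$ from $T$. The *support* of any other type is the set of its nonzero coordinates. Circuits have at most four elements, so supports have size two or three. They form a connected hypergraph on $\{1,\dots,r+1\}$, since $T$ is not a nontrivial join.

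If the supports of $s$ and $t$ both contain $j$, then
$$t-(t_j/s_j)s\ \text{ has at most two nonzero coordinates.}\tag{3}$$
Indeed, these coordinates and $s$ make up the support of $t$ once $s$ replaces $e_j$ in the basis. I may assume that some support has size three. Otherwise two supports share exactly one index, and this exchange produces a support of size three.

By (3), a two-element support that meets a three-element support lies inside it. Also by (3), two three-element supports that meet share at least two indices. If they share exactly two, the two vectors are proportional on those indices. Meeting is therefore transitive among three-element supports. By connectedness, they all meet one another and cover every index.

Label two of them $\{1,2,3\}$ and $\{1,2,4\}$. A three-element support not containing $\{1,2\}$ would be, up to swapping $1$ and $2$, the set $\{1,3,4\}$. After rescaling, the three vectors would be
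$$f=e_1+ae_2+be_3,\qquad f'=e_1+ae_2+ce_4,\qquad f''=e_1+be_3+ce_4.$$
Then $f''=f+f'-e_1-2ae_2$ would give a circuit of size five, which is impossible.

So the three-element supports are the sets $\{1,2,j\}$, $j\ge3$, and any two-element support is $\{1,2\}$. Put $o=e_1+ae_2$. By the proportionality above, $T$ lies on the planes $\operatorname{span}(o,e_j)$, $j\ge2$. Each contains two types outside $\mathbf Ro$, so Step 1 applies. ∎

**Theorem 3.2.** *The following are equivalent.*

1. *The domain is locally robustifiable.*
2. *$w\le2$.*
3. *$T$ is a join of pencils, crosses and polygons.*
4. *Every truthful menu is a report-independent offer plus a finite sum of ballots.*

*If $w\ge3$, then $\rho_n=\Theta(1/n)$, and $\rho(\mu^n)=\Theta(1/\sqrt n)$ for i.i.d. types with any fixed full-support distribution $\mu$. Finally, $\rho=1$ if and only if $r\le1$.*

For an example, let each voter value only her favorite prize, with a privately known nonnegative intensity from a finite set. If some prize is nobody's favorite, the types form a pencil. This gives locally robustifiable domains of every rank. In contrast, take three prizes, one type favoring each, and a fourth type who is indifferent. The fourth lies inside the triangle of the others, so the domain is not locally robustifiable.

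Similarly, two additively valued projects with two values each give a square, which is a polygon. Three projects give a cube, where $(1,0,0)+(0,1,0)+(0,0,1)=(1,1,1)+2(0,0,0)$ is a circuit with three types on one side.

**Corollary 3.3.** *If $|T|\le3$ or $|X|\le2$, every domain is locally robustifiable. If $|T|\le|X|$, Lebesgue-almost every $u$ is locally robustifiable. If $|T|>|X|\ge4$, almost no $u$ is. If $|T|>|X|=3$, both cases occur on nonempty open sets.*

*Proof.* A side of size three requires at least four types and $r\ge2$. For almost every $u$, every set of at most $|X|$ types is affinely independent. There is then no circuit if $|T|\le|X|$, and a circuit of size $|X|+1$ otherwise. A circuit of size at least five has a side of size at least three. In the plane, being the vertex set of a convex polygon and having a type inside a triangle of types are both open conditions. ∎

## 4. Sufficiency

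I first decompose truthful menus into ballots. Next I bound the coefficients uniformly over priors. I then turn each ballot into a vote among all the agents.

**Lemma 4.1.** *Suppose $w\le2$. Let an offer $h$ vanish on a set $D$ of $r$ affinely independent types. If $a,b\in T$ and $h(a)>0>h(b)$, then the open segment from $a$ to $b$ meets $\operatorname{conv}D$.*

*Proof.* The zero of $h$ on the segment is an affine combination $\sum_{d\in D}\gamma_dd$. The resulting dependence on $D\cup\{a,b\}$ is unique up to scale, so its support is a circuit. One side contains $a$, $b$, and every $d$ with $\gamma_d<0$. Hence no $\gamma_d$ is negative. ∎

**Lemma 4.2.** *Suppose $w\le2$ and $\emptyset\ne R\subseteq T$. The cone of truthful menus with $\ell_s=0$ for all $s\in R$ is generated by finitely many ballots $\langle S,h\rangle$ with $S\cap R=\emptyset$.*

*Proof.* The cone is polyhedral. It is pointed, because if $\ell$ and $-\ell$ are both truthful then $\ell_s$ does not depend on $s$. Let $\ell$ span an extreme ray. It suffices to find a nonzero ballot $B=\langle S,h\rangle$ with $S\cap R=\emptyset$ that has every tie of $\ell$. Then $\ell\pm\varepsilon B$ lie in the cone for small $\varepsilon$, so $\ell$ is a positive multiple of $B$.

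Let $U$ be the diagonal of $\ell$, and let $P=\{g\in\mathcal L:g\le U\text{ on }T\}$. This polyhedron contains no line. It contains every $\ell_s$, and in particular $0$.

*Case 1: $P$ has at least two vertices.* Then it has a bounded edge $[g,g+h]$. The constraints that bind along the edge give a set $D$ of $r$ affinely independent types on which $g=U$ and $h=0$. As the edge is bounded, $h$ takes both signs on $T$.

No $f\in P$ agrees with $U$ at two types $a,b$ with $h(a)>0>h(b)$. Otherwise $(f-g)(a)\ge h(a)>0$ and $(f-g)(b)\ge0$, while $f-g\le0$ on $D$, contradicting Lemma 4.1. Apply this to $f=0$. Replacing $h$ by $-h$ if necessary, I may assume that $U>0$ at every type where $h>0$.

Let $S$ be the set of reports $s$ such that $\ell_s$ agrees with $U$ at some type where $h>0$. Then $S\cap R=\emptyset$. For a tie $(t,s)$ of $\ell$, $h(t)>0$ implies $s\in S$, and $h(t)<0$ implies $s\notin S$. So $\mathbf 1_S(s)h(t)=h^+(t)$ at every tie, including each $(t,t)$. Thus $\langle S,h\rangle$ is a nonzero ballot with every tie of $\ell$.

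*Case 2: $P$ has one vertex.* Each face $\{g\in P:g(t)=U(t)\}$ is nonempty, since it contains $\ell_t$, and so contains the vertex. Hence $U$ is an offer. It is nonnegative and vanishes on $R$. If $U\ne0$, take $B=\langle T\setminus R,U\rangle$. If $U=0$, take $B=\langle\{s\},\ell_s\rangle$ for any $s$ with $\ell_s\ne0$. In both cases $B$ is a ballot with diagonal $U$, and $\ell_{s'}\le B_{s'}\le U$ for all $s'$. So $B$ has every tie of $\ell$. ∎

When $w\le2$, fix one finite list of ballots $B^k=\langle S_k,h_k\rangle$ containing these generators for every $R$. An arbitrary decomposition could use large ballots that nearly cancel on the likely types. The next lemma avoids this.

**Lemma 4.3.** *Suppose $w\le2$. For every truthful menu $\ell$ and every $\mu\in\Delta(T)$, there are $g\in\mathcal L$ and $c_k\ge0$ such that $\ell=g+\sum_kc_kB^k$ and, for every $k$,*
$$c_k\le C\max_{s,t}|\ell_s-\ell_t|,\qquad c_k^2\,\mu(S_k)\le C\sum_{s,t}\mu(s)\mu(t)|\ell_s-\ell_t|^2 .$$

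*Proof.* I use the bound of Hoffman (1952). For each matrix $A$ there is a constant $H$ such that every feasible system $Ax\le b$ has a solution with $\|x\|\le H\|(-b)^+\|$.

List the types as $s_1,\dots,s_N$ in decreasing order of probability. Take $g=\ell_{s_1}$ and subtract it, so that $\ell_{s_1}=0$. Put $d_j=\max_{l\le j}|\ell_{s_l}|$ and $L^1=\ell$.

Suppose $j<N$ and $L^j$ is a truthful menu that vanishes at the reports $s_1,\dots,s_j$. By Lemma 4.2, $L^j=\sum_k\gamma_kB^k$ with $\gamma\ge0$, where $\gamma_k>0$ only if $S_k$ avoids $s_1,\dots,s_j$. The system
$$0\le c^j\le\gamma,\qquad\sum_kc^j_kB^k_{s_{j+1}}=L^j_{s_{j+1}}$$
is solved by $c^j=\gamma$, and the origin violates only its equations. Finitely many coefficient matrices occur, so it has a solution with $\|c^j\|\le C|L^j_{s_{j+1}}|$. The menu $L^{j+1}=\sum_k(\gamma_k-c^j_k)B^k$ is truthful and vanishes at $s_1,\dots,s_{j+1}$.

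Since $L^N=0$, the vector $c=\sum_{j<N}c^j$ represents $\ell$. Also $|L^j_{s_{j+1}}|\le d_{j+1}+C\sum_{l<j}\|c^l\|$, so induction gives $\|c^j\|\le Cd_{j+1}$. This proves the first bound.

If $c^j_k>0$, then $\mu(S_k)\le N\mu(s_{j+1})$. Therefore
$$c_k^2\,\mu(S_k)\le C\sum_{j<N}\mu(s_{j+1})d_{j+1}^2\le C\sum_l\mu(s_l)|\ell_{s_l}|^2.$$
The second bound follows from $\mu(s_1)\ge1/N$. ∎

The next two lemmas hold for every domain.

**Lemma 4.4.** *Let $\xi_1,\dots,\xi_n\in\{0,1\}$ be independent, with means $\beta_i\in(0,1)$. Let $\delta>0$, and suppose $0\le c_i\le\delta$ and $\sum_ic_i^2\beta_i(1-\beta_i)\le\delta^2$. Then some nondecreasing $F\colon\{0,1\}^n\to[-10\delta,10\delta]$ satisfies $\mathbb E[F\mid\xi_i]=c_i(\xi_i-\beta_i)$ for every $i$.*

*Proof.* For weights $a\in\prod_i[c_i,2c_i]$, let $G_a$ be the vote count $\sum_ja_j(\xi_j-\beta_j)$, truncated to $[-5\delta,5\delta]$. Put
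$$I_i(a)=\mathbb E[G_a\mid\xi_i=1]-\mathbb E[G_a\mid\xi_i=0].$$
The count without agent $i$ has variance at most $4\delta^2$, so it lies in $[-3\delta,3\delta]$ with probability at least $5/9$. In that event there is no truncation for either value of $\xi_i$. Hence $a_i/2\le I_i(a)\le a_i$.

The continuous map $a\mapsto c+a-I(a)$ thus sends the box of weights into itself. Brouwer's theorem gives $a$ with $I(a)=c$. Take $F=G_a-\mathbb EG_a$. ∎

**Lemma 4.5.** *Fix $\delta>0$ and finitely many menus $\langle S_k,h_k\rangle$. There is $\theta_0\in(0,1]$ with the following property for all $n$, $\pi$ and $\theta\in[0,\theta_0]$. Let $\ell^i=g_i+\sum_kc_{ik}\langle S_k,h_k\rangle$ with $g_i\in\mathcal L$, and suppose that*
$$0\le c_{ik}\le\delta,\qquad\sum_ic_{ik}^2\,\pi_i(S_k)(1-\pi_i(S_k))\le\delta^2.$$
*Suppose also that the means $\bar\ell^i=\sum_s\pi_i(s)\ell^i_s$ equal $u(\cdot,z)-\bar p_i$ for a common $z$ of mass zero with $\|z\|\le\delta$. Then some mechanism has interim menus $\theta\ell^i$ and expected payments $\theta\bar p_i$. It is DIC if every $\langle S_k,h_k\rangle$ is a ballot.*

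*Proof.* Write $h_k=u(\cdot,z_k)-\tau_k$. Obtain $F_k$ from Lemma 4.4 with $\xi_i=\mathbf 1_{S_k}(t_i)$ and coefficients $(c_{ik})_i$. Set
$$q=\lambda^\circ+\theta\Big(z+\sum_kF_kz_k\Big),\qquad p_i=\theta\Big(\bar p_i+\sum_kF_k\tau_k\Big).$$
The first parenthesis has mass zero and norm at most $\delta+10\delta\sum_k\|z_k\|$. So $q$ is a lottery for all $\theta$ below a threshold that does not depend on $n$ or $\pi$.

At each profile, agent $i$ receives the offer $\theta(\bar\ell^i+\sum_kF_kh_k)$. Its expectation given her report $s$ is $\theta\ell^i_s$. Her expected payment is $\theta\bar p_i$, since $\mathbb EF_k=0$. If $\langle S_k,h_k\rangle$ is a ballot, truthful reporting maximizes $F_kh_k(t_i)$ whatever the others report, because $F_k$ is nondecreasing. ∎

**Proposition 4.6.** *If $w\le2$, the domain is locally robustifiable.*

*Proof.* Given a BIC mechanism, apply Lemma 4.3 to each interim menu $\ell^i$ with $\mu=\pi_i$. By (2), the coefficients satisfy the bounds in Lemma 4.5 for some $\delta\ge2$ that depends only on the domain. The condition on means holds with $z=\bar q-\lambda^\circ$ and $\bar p_i=\mathbb Ep_i$. Lemma 4.5 gives a DIC mechanism with the interim menus and expected payments of the $\theta_0$-dilution. It therefore has the same expected surplus too. ∎

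## 5. Necessity

### 5.1 A rigid menu

For a set $Z\subseteq T$, write $[h]$ for the restriction of $h$ to $Z$, modulo constants. Call a truthful menu $\ell$ *rigid* if there are a set $Z$ and reports $\Sigma=\{s_1,s_2,s_3\}$ with two properties. First, the classes $v_j=[\ell_{s_j}]$ are affinely independent. Second, for every menu $m$ with all the ties of $\ell$, there is $\kappa\in\mathbf R$ such that
$$[m_{s_j}]-[m_{s_k}]=\kappa(v_j-v_k)\quad\text{for all }j,k.\tag{4}$$
In words, the ties determine the triangle of allocations up to translation and scale.

**Lemma 5.1.** *If $w\ge3$, there is a rigid menu.*

*Proof.* Take a circuit $Z$ whose coefficients $\alpha_t$ are positive at three types $a_1,a_2,a_3$. A function $f$ on $Z$ extends to an offer exactly when $\alpha(f):=\sum_{t\in Z}\alpha_tf(t)$ is zero. Choose $V\colon Z\to\mathbf R$ with $\alpha(V)=1$, and offers $g_1,g_2,g_3$ with
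$$g_j=V-\mathbf 1_{a_j}/\alpha_{a_j}\quad\text{on }Z.$$
Their classes are affinely independent, because $Z$ has a fourth element.

Let $\ell$ give each type in $T$ one of its favorite offers among these three. On $Z$, their maximum is $V$. I can therefore give $g_j$ to the type $s_j=a_{j+1}$, with indices modulo three. Then $(t,s_j)$ is a tie for every $t\in Z\setminus\{a_j\}$.

Let $m$ have these ties, and let $V'$ be its diagonal. Then $m_{s_j}=V'$ on $Z\setminus\{a_j\}$. Since $\alpha(m_{s_j})=0$, it follows that $m_{s_j}=V'-\alpha(V')\mathbf 1_{a_j}/\alpha_{a_j}$ on $Z$. This is (4) with $\kappa=\alpha(V')$. ∎

### 5.2 Giving the rigid menu to everyone

**Lemma 5.2.** *Fix a rigid menu $\ell$. Suppose that in a DIC mechanism every interim menu has all the ties of $\ell$ and satisfies (4) with $\kappa=\varepsilon$. Then $\varepsilon\sum_i\pi_i(\Sigma)\le C$, where $C$ depends only on the domain and $\ell$.*

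*Proof.* Put $y(\mathbf t)=[u(\cdot,q(\mathbf t)-\lambda^\circ)]$. This is the class of every agent's offer at $\mathbf t$, and it ranges over a fixed bounded set. By (1) and (4), there are numbers $\kappa_i(\mathbf t_{-i})$ with mean $\varepsilon$ such that
$$y(s_j,\mathbf t_{-i})-y(s_k,\mathbf t_{-i})=\kappa_i(\mathbf t_{-i})(v_j-v_k).$$

I claim that $\kappa_i$ does not change when another agent $i'$ switches between two reports $s_c,s_d\in\Sigma$. Fix the remaining agents' reports, and pick a pair of distinct indices $\{a,b\}\ne\{c,d\}$. Computing the mixed difference of $y$ in both orders gives
$$\big(\kappa_i(s_c)-\kappa_i(s_d)\big)(v_a-v_b)=\big(\kappa_{i'}(s_a)-\kappa_{i'}(s_b)\big)(v_c-v_d).$$
Two sides of a triangle are linearly independent, so both coefficients vanish.

Now fix $\mathbf t$ and let $A=\{i:t_i\in\Sigma\}$. Hold the reports outside $A$ fixed. Start all agents in $A$ at $s_2$ and move them to $s_1$ one at a time. By the claim, $y$ changes by $\sum_{i\in A}\kappa_i(\mathbf t_{-i})(v_1-v_2)$. Thus
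$$\sum_i\mathbf 1_\Sigma(t_i)\,\kappa_i(\mathbf t_{-i})\le C$$
at every profile. Take expectations and use independence. ∎

**Proposition 5.3.** *If $w\ge3$, then $\rho_n=\Theta(1/n)$, and $\rho(\mu^n)=\Theta(1/\sqrt n)$ for every fixed full-support $\mu$. The two lower bounds hold for every domain.*

*Proof.* Fix a rigid menu $\ell$, and write it as $\sum_s\langle\{s\},\ell_s\rangle$. Let types be i.i.d. with distribution $\mu$, and put $\bar\ell=\sum_s\mu(s)\ell_s$. Apply Lemma 4.5 with $\delta=1$, $z=0$ and $\bar p_i=0$. It gives a mechanism in which every interim menu is
$$\theta_0c\,(\ell-\bar\ell),\tag{5}$$
provided that $0<c\le1$ and $nc^2\mu(s)(1-\mu(s))\le1$ for all $s$. This mechanism is BIC. If its $\theta$-dilution has an interim-equivalent DIC mechanism, Lemma 5.2 gives $\theta\,c\,n\,\mu(\Sigma)\le C$.

The choice $c=1/\sqrt n$ is always allowed, and it gives $\rho(\mu^n)=O(1/\sqrt n)$. If $\mu(s_1)=1-1/(2n)$, then $c=1$ is allowed, and it gives $\rho_n=O(1/n)$.

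For the lower bounds, take any BIC mechanism on any domain and set
$$q'(\mathbf t)=\lambda^\circ+\theta\Big(\bar q-\lambda^\circ+\sum_i\big(Q_i(t_i)-\bar q\big)\Big),\qquad p_i'(\mathbf t)=\theta\,\mathbb E[p_i\mid t_i].$$
Each ex post menu of agent $i$ is $\theta\ell^i$ plus an offer that has mean zero and does not depend on her report. So if $q'$ takes values in $\Delta(X)$, this mechanism is DIC and interim-equivalent to the $\theta$-dilution.

The sum over $i$ has norm at most $2n$. Under $\mu^n$, it has norm at most $(n/\min_s\mu(s))^{1/2}$, by (2) and the Cauchy–Schwarz inequality. Hence $q'$ takes values in $\Delta(X)$ when $\theta$ is a small multiple of $1/n$ or of $1/\sqrt n$, respectively. ∎

### 5.3 Some dilution is needed beyond rank one

Whitmeyer's counterexample gives the agents different lotteries, so public decisions need their own argument.

**Proposition 5.4.** *If $r\ge2$, then $\rho_2<1$.*

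*Proof.* Take classes $[\,\cdot\,]$ with $Z=T$. The set $K=\{[u(\cdot,\lambda-\lambda^\circ)]:\lambda\in\Delta(X)\}$ is an $r$-dimensional polytope with $0$ in its interior. Choose a linear functional $\eta$ such that $\eta\le1$ on $K$, with equality on a facet. Let $y^*$ be in the relative interior of that facet.

The barycentric coordinates with respect to $r+1$ affinely independent types are offers. Their classes span the space, sum to zero, and are pairwise linearly independent. So $\eta$ is nonzero on at least two of them. Rescale these to offers $g_1,g_2$ with $\eta[g_i]=1$. Each $g_i$ vanishes on a set $D_i$ of $r$ affinely independent types.

Let $S_i=\{t:g_i(t)>0\}$, or $S_i=\{t:g_i(t)=0\}$ if the former is empty. Then $\langle S_i,g_i\rangle$ is a ballot. Take priors with $\pi_i(S_i)=\beta$, and put $\xi_i=\mathbf 1_{S_i}(t_i)$.

Set $y_0=y^*-\frac32\varepsilon[g_1]$. Fix $\varepsilon>0$ so small that $y_0$, $y_0+\varepsilon[g_1]$ and $y_0+\varepsilon[g_2]$ are interior to $K$. For small $\beta>0$, all four values of
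$$y=y_0+\varepsilon\xi_1[g_1]+\varepsilon\xi_2[g_2]-\varepsilon(\xi_1-\beta)(\xi_2-\beta)[g_1]$$
lie in $K$. Choose lotteries that realize them. The last term has zero interim mean for both agents. So payments can be chosen to make agent $i$'s interim menu a fixed offer plus $\varepsilon\langle S_i,g_i\rangle$. This mechanism is BIC.

Let $y'\colon T^2\to K$ come from a DIC mechanism that is interim-equivalent to its $\theta$-dilution. Types in $D_i$ are indifferent among all reports. By (1), a change in agent $i$'s report therefore changes $y'$ by a multiple of $[g_i]$. Every mixed difference of $y'$ is then a multiple of both $[g_1]$ and $[g_2]$, and so is zero.

Thus $y'$ is additively separable, and its interim means determine it:
$$y'=\theta\big(y_0+\varepsilon\xi_1[g_1]+\varepsilon\xi_2[g_2]\big).$$
Applying $\eta$ at $\xi_1=\xi_2=1$ gives $\theta(1+\varepsilon/2)\le1$. ∎

## 6. Proof of Theorem 3.2

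Statements 2 and 3 are equivalent by Lemma 3.1. Propositions 4.6 and 5.3 show that 1 and 2 are equivalent, and they give the rates. Lemma 4.3 shows that 2 implies 4.

Suppose that 4 holds and $w\ge3$. Write the rigid menu of Lemma 5.1 as an offer plus ballots. Each ballot is truthful, so it has every tie of the sum and satisfies (4). It assigns the same offer to two of $s_1,s_2,s_3$, so its $\kappa$ is zero. But these values of $\kappa$ must sum to one. Hence 4 implies 2.

If $r\ge2$, then $\rho<1$ by Proposition 5.4. If $r\le1$, write $u(t,x)=M(t)f(x)+m(t)+g(x)$ with $f\ge0$ and $M$ injective. For independent scalar types with finite supports and such linear utilities, Gershkov et al. (2013, Theorem 2) construct from each BIC mechanism a payoff-equivalent DIC mechanism with the same interim values $\mathbb E[f(q)\mid t_i]$. The term $m$ plays no role in their result. Since
$$U_i(t,s)=U_i(s,s)+(M(t)-M(s))\,\mathbb E[f(q)\mid t_i=s]+m(t)-m(s),$$
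the two mechanisms are interim-equivalent. So $\rho=1$. ∎

## 7. Payoff equivalence

The positive part of Theorem 3.2 also gives payoff equivalence. The negative part uses the utilities of misreports. If only payoff equivalence is required, the boundary moves, and I now locate it under additional assumptions.

Let $\mathcal V$ be the polyhedral cone of diagonals of truthful menus. These are the maxima of finitely many offers, restricted to $T$. A *hinge sum* is a function $g+\sum_kh_k^+$ with $g,h_k\in\mathcal L$. Define $\sigma(\pi)$ in the same way as $\rho(\pi)$, with payoff equivalence in place of interim equivalence. The types are in *general position* if every set of at most $r+1$ of them is affinely independent.

**Theorem 7.1.** *Suppose the types are in general position and all strictly prefer some prize $x^+$ to some prize $x^-$. Fix a full-support $\mu$. If every element of $\mathcal V$ is a hinge sum on $T$, then $\inf_n\sigma(\mu^n)>0$. Otherwise $\sigma(\mu^n)=\Theta(1/\sqrt n)$.*

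Both cases occur. Suppose all types except possibly one, $c$, are extreme points of $\operatorname{conv}T$. If a truthful $\ell$ has diagonal $U$, then $U-\ell_c$ is a nonnegative combination of indicators of extreme types. Each such indicator has the form $h^+$, so the first case holds. This includes a triangle with one interior type, which has width three.

For the second case, take seven types: the vertices of a triangle, an interior point $o$, and one point on each open segment from $o$ to the midpoint of a side. They can be chosen in general position, and translated so that they agree on two prizes. Let $U$ be the maximum of three offers that equals $0$ at $o$ and $1$ on the boundary. A hinge sum that agrees with $U$ on $T$ is convex. It is therefore $1$ at the vertices, at least $1$ at the midpoints, and less than $1$ at the centroid. But Popoviciu's (1965) inequality for convex functions of one variable,
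$$\phi(a)+\phi(b)+\phi(c)+3\phi\big(\tfrac{a+b+c}3\big)\ge2\Big(\phi\big(\tfrac{a+b}2\big)+\phi\big(\tfrac{b+c}2\big)+\phi\big(\tfrac{a+c}2\big)\Big),$$
passes term by term to hinge sums and rules out these values.

*Proof of Theorem 7.1.* In this proof constants may depend on $\mu$, and a bar over a menu denotes its $\mu$-mean.

*First case.* Take finitely many generators of $\mathcal V$. Each is the diagonal of an offer plus ballots. Take also generators of the extreme rays of $\{h\in\mathcal L:h\le0\text{ on }T\}$. Each such $h$ vanishes at some type $s$, so $\langle\{s\},h\rangle$ is a ballot with diagonal zero and mean $\mu(s)h$. Collect all these ballots in one finite list.

Given a BIC mechanism, let $d_i=\max_s|\ell^i_s-\bar\ell^i|$. By (2), $\sum_id_i^2\le C$. By Hoffman's bound, $\ell^i-\bar\ell^i$ has the same diagonal as a menu $m^i$ consisting of an offer of norm at most $Cd_i$ plus listed ballots with coefficients in $[0,Cd_i]$.

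Let $a_i=|\bar m^i|\le Cd_i$ and $a=\frac1n\sum_ia_i$. Choose a multiple $z^*$ of $\delta_{x^+}-\delta_{x^-}$ with $u(\cdot,z^*)\ge1$ on $T$. The offer
$$-\bar m^i-a_i+a\big(1-u(\cdot,z^*)\big)$$
is nonpositive. So it is the mean of a combination $e^i$ of the zero-diagonal ballots, with coefficients in $[0,C(d_i+a)]$.

The menu $\bar\ell^i+m^i+e^i$ has the same diagonal as $\ell^i$. Its mean is
$$u(\cdot,\bar q-\lambda^\circ-az^*)-(\mathbb Ep_i+a_i-a).$$
Since $\sum_i(d_i+a)^2\le C$, Lemma 4.5 applies with $\delta$ independent of $n$. The resulting DIC mechanism has the truthful utilities of the $\theta_0$-dilution. It has the same total expected payments, since $\sum_i(a_i-a)=0$, and hence the same expected surplus.

*Second case.* By the observation after the theorem, at least two types are not extreme. By general position they are interior to $\operatorname{conv}T$. A nonnegative offer that vanishes at an interior type is zero, so $\mathcal V\cap-\mathcal V=\mathcal L$. Some extreme ray of the pointed cone $\mathcal V/\mathcal L$ is therefore spanned by a function $U$ that is not a hinge sum.

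For each $s$, choose an offer $g\le U$ with $g(s)=U(s)$, and let $N=\{t\ne s:g(t)=U(t)\}$.

- If $s\notin\operatorname{conv}N$, a small tilt of $g$ gives an offer $\ell_s$ that equals $U$ at $s$ and is strictly below $U$ at all other types.
- If $s\in\operatorname{conv}N$, then $s$ is interior to $\operatorname{conv}N$ by general position. Hence $g$ is the only offer below $U$ that touches it at $s$. Call $s$ *pinned*, and set $\ell_s=g$.

The menu $\ell$ is truthful, and every tie $(t,s)$ with $t\ne s$ has $s$ pinned. If a menu $m$ has all the ties of $\ell$, then $\ell\pm\varepsilon m$ are truthful for small $\varepsilon$. By extremality, $m$ has diagonal $\kappa U+g$ for some $\kappa\in\mathbf R$ and $g\in\mathcal L$. The types tied with a pinned report affinely span, so
$$m_s=\kappa\ell_s+g\quad\text{for every pinned }s.\tag{6}$$

I claim that every type $t$ ties with a pinned report. If $t$ does not, the menu assigning the constant $1$ to $t$ and $0$ to all other reports has every tie of $\ell$. So $\mathbf 1_t=\kappa U+g$. If $\kappa>0$, then $\mathbf 1_t=(\kappa\ell_t+g)^+$, which makes $U$ a hinge sum. If $\kappa\le0$, take an interior type $c\ne t$. The offer $\kappa\ell_c+g$ is at least $\mathbf 1_t$ and vanishes at $c$, which is impossible. This proves the claim.

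Thus $U$ is the maximum of the pinned offers. If these were collinear modulo constants, $U$ would be an offer plus a convex piecewise linear function of one offer, and so a hinge sum. Three of them are therefore affinely independent modulo constants. By (6), $\ell$ is rigid with $Z=T$.

Take the BIC mechanism (5) with $c=1/\sqrt n$. Consider any DIC mechanism with the truthful utilities of its $\theta$-dilution, where $\theta>0$. By the uniqueness of pinned offers, its interim menus agree with those of the dilution at every pinned report. They therefore have every tie of $\ell$ and satisfy (4) with $\kappa=\theta\theta_0/\sqrt n$. Lemma 5.2 gives $\theta\le C/\sqrt n$. The lower bound follows from $\sigma(\mu^n)\ge\rho(\mu^n)$ and Proposition 5.3. ∎

I do not characterize local payoff equivalence for domains outside these assumptions, or uniformly over priors.

## 8. Relation to the literature

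Manelli and Vincent (2010) prove BIC–DIC equivalence for single-object auctions, preserving interim allocations and payments. Interim equivalence is the analogue of their notion. Gershkov et al. (2013) treat scalar linear social choice, and Kushnir and Liu (2019) allow some nonlinear utilities. The closest paper is Whitmeyer (2026), from which I take the utility domain, the incentive rank, and the idea of asking which domains support equivalence. His theorem places all domains of rank at least two in one class. For public decisions, Theorem 3.2 divides them into those where dominant strategies cost a bounded factor and those where the cost grows with the population.

Manelli and Vincent (2019), Yao (2017) and Yin (2026) study failures of equivalence in multi-object settings, and Yin gives rates for the revenue loss with uniform values. These papers concern particular trading environments and do not classify finite domains.

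The $1/\sqrt n$ scale of individual influence is familiar from Al-Najjar and Smorodinsky (2000). The contrast between binary votes and additive rules recalls Gibbard's (1977) duple and unilateral schemes. The mixed-difference argument in Lemma 5.2 is a discrete relative of the analysis of smooth cardinal schemes by Barberà, Bogomolnaia and van der Stel (1998). Kushnir (2015) uses a commonly inferior alternative to match surplus exactly, as I do in Section 7.

Lemma 4.2 adapts to menus the idea of split decomposition (see Herrmann and Joswig, 2008). A *split* of a point set is a subdivision with two maximal cells. The set is *totally splittable* if every triangulation is a common refinement of splits. Herrmann and Joswig (2010) classify the totally splittable vertex sets of polytopes: up to oriented matroid, they are joins of simplices, polygons, crosspolytopes and prisms over simplices. Lemma 3.1 also allows points that are not vertices. Pencils and polygons appear in Nill and Padrol (2015), and Step 3 of that lemma belongs to the theory of matroids with small circuits (Maia and Lemos, 2001).

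Padrol (2013, Proposition 8.13) proves that a totally splittable configuration has, in my terminology, width at most two. His Question 8.15 asks whether the converse holds. Lemma 4.1 answers this for distinct points, with subdivisions read as polyhedral complexes.

**Corollary 8.1.** *A finite set of distinct points in which every circuit has at most two points on each side is totally splittable.*

*Proof.* Regard the points as types. Take a triangulation and an interior face $\operatorname{conv}D$ of codimension one. Suppose some simplex had vertices $a,b$ strictly on opposite sides of the hyperplane through $D$. By Lemma 4.1, the faces $[a,b]$ and $\operatorname{conv}D$ would meet without sharing a vertex, which is impossible.

So the hyperplane divides the convex hull into two unions of simplices. Each is a polytope with vertices in the set, and together they form a split that the triangulation refines. Every maximal simplex is cut out of the convex hull by the hyperplanes of its interior facets. The triangulation is therefore the common refinement of these splits. ∎
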